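# The Weight of Local RUMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice model specifies, for every subset (or *slate*) of $n$ items, the distribution of the item that a user picks from it. We call it a *local RUM* if its behavior on any $m$ slates is matched, up to a small tolerance, by some Random Utility Model (RUM). Different collections of slates may need different RUMs.

RUMs can be approximated with $\widetilde O(n^2)$ bits, whereas general choice models need exponentially many. We ask how many bits a local RUM needs. For $m\le n$, any fixed positive tolerance, and any larger fixed error below $1$, we show that the answer is
$$\exp\Big(\Theta\Big(\min\Big\{n,\ \frac nm\log\frac{en}{m}\Big\}+\log n\Big)\Big).$$
In particular, polynomially many bits suffice if and only if $m=\Omega(n\log\log n/\log n)$.

We also show that $m=\Theta(n)$ is the point at which a local RUM is forced to be close to a RUM. Compressibility thus sets in strictly before rationality does.

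## 1. Introduction

Random utility models are the standard formalization of rational behavior in discrete choice. A user draws a ranking of $n$ items from some distribution and, when shown a slate, picks the item of the slate that she ranks highest. Chierichetti et al. (2021) showed that RUMs are *light*: the winner distributions of all $2^n-1$ slates can be stored, to any constant total variation error, in $O(n^2\log n)$ bits. They also showed that $\Omega(n^2)$ bits are needed when the error is small.

The hypothesis of that theorem is global, since one distribution on rankings has to explain every slate. The evidence one can collect for it is local. An experimenter chooses some slates, measures their winner distributions, and checks whether a RUM fits them to within the precision of the measurement. Suppose that a population would pass every such experiment on $m$ slates. Does its behavior have a short description?

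There are reasons to expect either answer. The RUMs that explain two different experiments need not be related, so a model might hide a great deal of information in the choice among them. On the other hand, the experiments overlap heavily, and each slate must behave the same way in all those that contain it. We determine how these two effects balance.

**Our Results.** Say that a choice model is an $(m,\delta)$-local RUM if, on any $m$ slates, it is within total variation distance $\delta$ of some RUM. Let $B$ be the number of bits needed to represent such a model to within error $\epsilon$ on every slate. For fixed $0<\delta<\epsilon<1$ and all $1\le m\le n$, we prove (Corollaries 6 and 16) that
$$\ln B=\Theta(\Phi+\ln n),\qquad\text{where}\quad \Phi=\min\Big\{n,\ \frac nm\ln\frac{en}{m}\Big\}.\tag{1}$$
Thus, rationality on $O(\log n)$ slates at a time leaves a model exponentially heavy. Rationality on $\sqrt n$ slates brings it down to $n^{\Theta(\sqrt n)}$ bits. The size becomes polynomial at $m=\Theta(n\log\log n/\log n)$.

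The upper bound, which also holds for $\delta=0$, comes with an explicit representation. Every local RUM is close to a population of $O(n)$ users, each of whom has a list of rankings and uses a containment test on the slate to decide which one to apply.

The lower bound holds even for tolerance $0.01$ and error $0.99$. It plants independent choices in $e^{\Omega(\Phi)}$ slates. The main difficulty is to define the model on all the other slates, so that no $m$ of them reveal an inconsistency.

Next, we show that lightness cannot be explained by closeness to a RUM. For a small constant $c>0$, the $(cn,\delta)$-local RUMs can be represented with $O(n^2\log n)$ bits, which is the bound of Chierichetti et al. (2021) for RUMs. Yet some of them are at distance more than $0.99$ from every RUM. A larger multiple of $n$ slates does force closeness to a RUM. Finally, if $\epsilon<\delta$, then $\Omega(2^n)$ bits are needed for every $m$.

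Section 2 fixes the notation, and Section 3 proves the upper bound. Section 4 reduces the lower bound to the existence of certain set systems, which Section 5 constructs. Section 6 compares local RUMs with RUMs, and Section 7 treats errors below the tolerance. Section 8 discusses earlier work.

## 2. Preliminaries

**Distributions.** For distributions on a finite set, $|P-Q|_{\rm tv}=\max_A\,(P(A)-Q(A))$. We write $\mathrm{KL}$, $\mathrm I$, and $\mathrm H$ for relative entropy, mutual information, and entropy, all in nats. For a number $x\in[0,1]$, $\mathrm H(x)$ is the binary entropy. It satisfies $x\le \mathrm H(x)\le x\ln(e/x)$ for $0<x\le1/2$. The law of independent bits of mean $p$ indexed by $J$ is $\mathrm{Ber}(p)^J$.

**Choice Models and RUMs.** A *slate* is a non-empty subset of $[n]=\{1,\dots,n\}$. A *choice model* $C$ assigns to each slate $S$ a distribution $C_S$ on $S$, and
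$$\mathrm{dist}(C,C')=\max_S|C_S-C'_S|_{\rm tv}.$$
A permutation $\pi$ gives item $i$ the value $\pi(i)\in[n]$, and $\pi(S)$ denotes the item of $S$ of highest value. A *RUM* is a distribution $D$ on permutations. We identify it with the choice model in which $D_S$ is the law of $\pi(S)$ for $\pi\sim D$. A *query* is a pair $(S,S')$, where $S$ is a slate and $S'\subseteq S$.

**Local RUMs.** Our object of study is the following.

**Definition 1** (Local RUM)**.** *A choice model $C$ is an $(m,\delta)$-local RUM if, for any slates $S_1,\dots,S_m$, there is a RUM $D$ with $|C_{S_i}-D_{S_i}|_{\rm tv}\le\delta$ for all $i\in[m]$.*

Let $B(n,m,\delta,\epsilon)$ be the least integer $B$ for which some set of at most $2^B$ choice models contains a model within distance $\epsilon$ of each $(m,\delta)$-local RUM on $[n]$. This is the size of the best data structure, of any form, that returns an $\epsilon$-approximate winner distribution for each slate. Constants in asymptotic notation may depend on $\delta$ and $\epsilon$ only.

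**Standard Tools.** We use the minimax theorem for continuous convex-concave functions on compact convex sets, and the inequalities of Hoeffding and Pinsker. We also use two facts from learning theory (see Mohri et al., 2018, Chapter 3).

- **(F1)** If a class of $\{0,1\}$-valued functions induces at most $\Pi$ labelings on any $m$ points, then for i.i.d. $x_1,\dots,x_m$,
$$\mathrm E\max_f\Big(\frac1m\sum_{i=1}^m f(x_i)-\mathrm E f\Big)\le\sqrt{\frac{8\ln\Pi}{m}}.$$
- **(F2)** The halfspaces $x\mapsto\mathbf 1[\langle w,x\rangle\ge0]$ of $\mathbb R^r$ induce at most $(em/r)^r$ labelings on any $m\ge r$ points.

## 3. A Compact Representation

In this section we prove the upper bound in (1). Since a local RUM may be far from every RUM, we need a richer building block than a permutation.

**Definition 2** (Gated Permutation)**.** *A gated permutation of length $L$ is a list $(U_1,\pi_1),\dots,(U_L,\pi_L)$ of sets $U_j\subseteq[n]$ and permutations $\pi_j$, with $U_L=[n]$. From a slate $S$ it picks $\pi_j(S)$, where $j$ is the first index such that $S\subseteq U_j$.*

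Say that a distribution $\nu$ on slates is *$(r,\alpha)$-shallow in $U$* if it is supported on subsets of $U$, and $\Pr_{S\sim\nu}[S\cap T=\varnothing]\le\alpha$ for every $T\subseteq U$ with $|T|=r$. Under such a distribution, the winner is usually among the top $r$ items of $U$.

We first show that a single RUM fits a local RUM, on average, over a shallow distribution. We then split an arbitrary distribution into shallow pieces. The minimax theorem will turn these average guarantees into one for every slate.

Throughout the section, $0<\alpha<1$ and $r$ is an integer satisfying
$$1\le r\le\min\{m,n\},\qquad 8r\ln\frac{e^2nm}{r^2}\le\alpha^2m.\tag{2}$$

**Lemma 3.** *Let $C$ be an $(m,\delta)$-local RUM, and let $\nu$ be $(r,\alpha)$-shallow in $U$. Then some RUM $D$ satisfies $\mathrm E_{S\sim\nu}|C_S-D_S|_{\rm tv}\le\delta+2\alpha$.*

*Proof.* Let $\lambda$ range over the distributions on queries $(S,S')$ in which $S$ has law $\nu$. Then
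$$\mathrm E_\nu|C_S-D_S|_{\rm tv}=\max_\lambda\mathrm E_\lambda[C_S(S')-D_S(S')].$$
By the minimax theorem, it suffices to show that every $\lambda$ satisfies
$$\mathrm E_\lambda[C_S(S')]\le\max_\pi\Pr_\lambda[\pi(S)\in S']+\delta+2\alpha.\tag{3}$$

Let $T_\pi$ consist of the top $\min\{r,|U|\}$ items of $U$ under $\pi$, and define
$$f_\pi(S,S')=\mathbf 1\Big[\sum_{i\in T_\pi\cap S'}2^{\pi(i)}-\sum_{i\in T_\pi\cap(S\setminus S')}2^{\pi(i)}\ge0\Big].\tag{4}$$
If $S\subseteq U$ meets $T_\pi$, the term of the winner outweighs all the others, so $f_\pi(S,S')=\mathbf 1[\pi(S)\in S']$. If $S$ misses $T_\pi$, then $f_\pi(S,S')=1$. Hence $f_\pi(S,S')\ge\mathbf 1[\pi(S)\in S']$ on the support of $\lambda$ and, by shallowness,
$$\mathrm E_\lambda f_\pi\le\Pr_\lambda[\pi(S)\in S']+\alpha.$$

Encode a query by the vector $\mathbf 1_{S'}-\mathbf 1_{S\setminus S'}$. Each $f_\pi$ is then a halfspace that depends on at most $r$ coordinates. By (F2), these functions induce at most $\binom nr(em/r)^r\le(e^2nm/r^2)^r$ labelings on $m$ queries.

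Draw $m$ independent queries $(S_i,S_i')$ from $\lambda$. By locality, some RUM $D$ has $D_{S_i}(S_i')\ge C_{S_i}(S_i')-\delta$ for all $i$. Averaging over $\pi\sim D$ gives
$$\max_\pi\frac1m\sum_i f_\pi(S_i,S_i')\ge\frac1m\sum_iC_{S_i}(S_i')-\delta.$$
Now take expectations. By (F1) and (2), the expectation of the left side is at most $\max_\pi\mathrm E_\lambda f_\pi+\alpha$, and (3) follows. □

The next step adapts a deletion argument used for set disjointness and for learning disjunctions (Babai et al., 1986; Diakonikolas et al., 2025).

**Lemma 4.** *For every distribution $\mu$ on slates there is a set $U$ such that $\Pr_\mu[S\subseteq U]\ge\alpha^{n/r}$, and $\mu$ conditioned on $S\subseteq U$ is $(r,\alpha)$-shallow in $U$.*

*Proof.* Start with $U=[n]$. While some $T\subseteq U$ of size $r$ has $\Pr_\mu[S\cap T=\varnothing\mid S\subseteq U]>\alpha$, replace $U$ by $U\setminus T$. Each step multiplies $\Pr_\mu[S\subseteq U]$ by more than $\alpha$, and there are at most $n/r$ steps. □

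**Theorem 5.** *Assume (2). Every $(m,\delta)$-local RUM is within distance $\delta+4\alpha$ of a uniform mixture of $t=\lceil n/\alpha^2\rceil$ gated permutations of length $L=\lceil\alpha^{-n/r}\ln(1/\alpha)\rceil+1$.*

*Proof.* Let $C$ be the local RUM, and fix a distribution $\mu$ on slates. For $j=1,\dots,L-1$, apply Lemma 4 to $\mu$ conditioned on $S$ being contained in none of $U_1,\dots,U_{j-1}$. This gives a set $U_j$ and a shallow distribution, for which Lemma 3 gives a RUM $D^{(j)}$. If no mass remains at some step, choose the remaining sets and RUMs arbitrarily. Let $U_L=[n]$, and let $D^{(L)}$ be arbitrary.

The slates contained in none of $U_1,\dots,U_{L-1}$ have mass at most $(1-\alpha^{n/r})^{L-1}\le\alpha$. Drawing $\pi_j\sim D^{(j)}$ for each $j$ therefore defines a mixture $F$ of gated permutations of length $L$ with
$$\mathrm E_{S\sim\mu}|C_S-F_S|_{\rm tv}\le\delta+3\alpha.$$
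The left side is convex in $F$ and linear in $\mu$, and such mixtures form a polytope. By the minimax theorem, a single mixture $F$ has $\mathrm{dist}(C,F)\le\delta+3\alpha$.

We finish with the sampling step of Chierichetti et al. (2021). Let $\widetilde F$ be the uniform mixture of $t$ independent samples from $F$. By Hoeffding's inequality, each query has $\widetilde F_S(S')-F_S(S')>\alpha$ with probability at most $e^{-2\alpha^2t}\le e^{-2n}$. There are at most $3^n$ queries, so $\mathrm{dist}(F,\widetilde F)\le\alpha$ with positive probability. □

**Corollary 6.** *Fix $0\le\delta<\epsilon<1$. For $1\le m\le n$, we have $B(n,m,\delta,\epsilon)\le e^{O(\Phi)}\,n^2\log(2n)$.*

*Proof.* Let $\alpha=(\epsilon-\delta)/4$, and choose a constant $0<\kappa<1$ with $16\kappa(2+\ln\frac1\kappa)\le\alpha^2$. If $\Phi\ge\kappa n$, store all the winning probabilities after rounding, in $O(2^nn\log(2n))$ bits.

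Otherwise, $\Phi=\frac nm\ln\frac{en}m$. Let $r=\lfloor\kappa n/\Phi\rfloor=\lfloor\kappa m/\ln\frac{en}m\rfloor$, so that $1\le r\le m$. Since $x\ln(en/x)$ increases on $(0,n]$,
$$8r\ln\frac{e^2nm}{r^2}\le16r\ln\frac{en}r\le16\kappa m\Big(2+\ln\frac1\kappa\Big)\le\alpha^2m.$$
So Theorem 5 applies, with $n/r\le2\Phi/\kappa$. Its mixture takes $O(tLn\log(2n))$ bits. □

## 4. A Lower Bound from Decoupled Systems

In this section we build many local RUMs that no small set of models can approximate. The construction starts from a large family of sets, any few of which are hit almost independently by a random set $R$.

**Definition 7** (Decoupled System)**.** *Let $R$ be a random subset of $[n]$, let $A_1,\dots,A_N\subseteq[n]$, and let $h_j=\mathbf 1[R\cap A_j\ne\varnothing]$. These form an $(M,p)$-decoupled system of size $N$ if, for every $J\subseteq[N]$ with $|J|\le M$, there is a coupling of $R$ with $Y\sim\mathrm{Ber}(p)^J$ such that $\Pr[Y_j\ne h_j]\le p^2$ for all $j\in J$.*

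Given $0<\delta<\epsilon<1$, let $\eta$ be the largest reciprocal of an integer with $\eta\le\min\{\delta/4,(1-\epsilon)^2/16\}$. Set
$$k=\Big\lceil\frac4{1-\epsilon}\Big\rceil,\qquad K=\eta^{-3},\qquad\tau=\eta^{18},\qquad p=\eta^{40}.$$
Note that $\eta\le1/16$ and $k\le5/(1-\epsilon)\le1/\eta$. We have not tried to optimize the exponents.

For the rest of the section, fix an $(M,p)$-decoupled system with $M\ge2\eta^{-21}m$, and fix one coupling for each $J$. Let $G_1,\dots,G_g$ be $g=\lfloor N/k\rfloor$ disjoint subsets of $[N]$, each of size $k$. A *signature* $\sigma$ selects one index $\sigma_a\in G_a$ for each $a\in[g]$.

We encode a signature as follows. Every user encounters the selected sets at a steady rate. Each of the other sets is encountered at a high rate by a few users, and hardly at all by the rest. The two kinds of sets have the same average rate.

**Definition 8** (Burst RUM)**.** *Given $\sigma$, let $\xi_1,\dots,\xi_N$ be independent. If $\sigma$ selects $j$, then $\xi_j=1$. Otherwise, $\xi_j$ is $1/\eta$ with probability $\eta$, and $0$ with probability $1-\eta$.*

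*For $|J|\le M$, let $P^J_\xi$ be the law of $(R,Y)$ obtained by drawing independent bits $Y_j$ of mean $p\xi_j$, for $j\in J$, and then drawing $R$ from its conditional law given $Y$ in the coupling for $J$.*

*The burst RUM $D^{\sigma,J}$ draws $\xi$ once, and then lists the items from best to worst by repeating the following step:*

- *with probability $\eta p/(1+\eta p)$, append all unlisted items in increasing order, and stop;*
- *otherwise, draw a fresh $R$ from $P^J_\xi$ and append its unlisted items in increasing order.*

For a query $(S,S')$, let $\mathcal E_{S'}$ be the event that $R$ meets $S$ and $\min(R\cap S)\in S'$. The winner in $S$ is decided by the first step that either stops or draws a set meeting $S$. Hence
$$D^{\sigma,J}_S(S')=\mathrm E_\xi\left[\frac{P^J_\xi(\mathcal E_{S'})+\eta p\cdot\mathbf 1[\min S\in S']}{P^J_\xi(\mathcal E_S)+\eta p}\right].\tag{5}$$

We will show that each slate is sensitive to only a few indices, and that these indices do not depend on $J$. Let $u_S=\Pr[R\cap S\ne\varnothing]$, under the original law of $R$. Define $\Gamma(S)=\varnothing$ if $u_S>Kp$, and otherwise
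$$\Gamma(S)=\{j\in[N]:\ \Pr[R\cap S\ne\varnothing,\ h_j=1]>\tau p\}.$$

**Lemma 9.** *Every slate $S$ satisfies $|\Gamma(S)|<2\eta^{-21}$.*

*Proof.* For $j\neq j'$, the coupling for $\{j,j'\}$ gives
$$|\Pr[h_j=1]-p|\le p^2,\qquad\Pr[h_j=h_{j'}=1]\le3p^2.\tag{6}$$
If $\Gamma(S)$ contained $t=2\eta^{-21}$ indices, inclusion–exclusion would give
$$u_S\ge t\tau p-\tfrac32t^2p^2=(2-6\eta)Kp>Kp.$$
But then $\Gamma(S)$ would be empty. □

We can therefore define a choice model $C^\sigma$ by
$$C^\sigma_S=D_S^{\sigma,\Gamma(S)}.$$
The next lemma is the central step. It says that enlarging $\Gamma(S)$ barely changes the winner distribution of $S$, even though it replaces the coupling by an unrelated one.

**Lemma 10.** *If $\Gamma(S)\subseteq J$ and $|J|\le M$, then $|C^\sigma_S-D^{\sigma,J}_S|_{\rm tv}\le4\eta$.*

*Proof.* Write $u=u_S$ and $\Gamma=\Gamma(S)$, and fix $S'\subseteq S$. Let $x/y$ and $x'/y'$ be the fractions in (5) for $\Gamma$ and for $J$, with the same $\xi$. Since $0\le x'\le y'$,
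$$\Big|\frac xy-\frac{x'}{y'}\Big|\le\frac{|x-x'|+|y-y'|}{y}.\tag{7}$$
So we need to compare $P^J_\xi(\mathcal E)$ with $P^\Gamma_\xi(\mathcal E)$, for $\mathcal E\in\{\mathcal E_{S'},\mathcal E_S\}$.

Work in the coupling for $J$, and put
$$\chi_j=\frac{Y_j-p}{\sqrt{p(1-p)}},\qquad\zeta_j=(\xi_j-1)\sqrt{\frac p{1-p}}.$$
For $T\subseteq J$, let $\chi_T$ and $\zeta_T$ be the corresponding products. The density of $P^J_\xi$ with respect to the coupling is $\prod_{j\in J}(1+\zeta_j\chi_j)$. Thus
$$P^J_\xi(\mathcal E)=\sum_{T\subseteq J}a_T\zeta_T,\qquad\text{where } a_T=\mathrm E[\mathbf 1_{\mathcal E}\chi_T].\tag{8}$$
The $\chi_T$ are orthonormal, so $\sum_Ta_T^2\le\Pr[\mathcal E]\le u$. The $\zeta_j$ are independent and centered, with variance at most $p/\eta$. So the $\zeta_T$ are orthogonal, and $\mathrm E\zeta_T^2\le(p/\eta)^{|T|}$.

*Case 1: $u>Kp$.* Here $\Gamma=\varnothing$, so $P^\Gamma_\xi(\mathcal E)=\Pr[\mathcal E]=a_\varnothing$ and $y\ge u$. By (8),
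$$\mathrm E_\xi\big(P^J_\xi(\mathcal E)-a_\varnothing\big)^2\le pu/\eta\le\eta^2u^2.$$
The expectation of the right side of (7) is therefore at most $2\eta$.

*Case 2: $u\le Kp$.* Define
$$Q_\xi(\mathcal E)=\Pr[\mathcal E]+\sum_{j\in\Gamma}(\xi_j-1)\,\frac{\mathrm E[\mathbf 1_{\mathcal E}(h_j-p)]}{1-p}.$$
This quantity depends neither on $J$ nor on any coupling. We claim that
$$\mathrm E_\xi|P^J_\xi(\mathcal E)-Q_\xi(\mathcal E)|\le\eta^2p.\tag{9}$$
Applying (9) to both $J$ and $\Gamma$, and using $y\ge\eta p$, bounds the expectation of the right side of (7) by $4\eta$. So it remains to prove (9). Write $a_j=a_{\{j\}}$.

First, $Q_\xi(\mathcal E)$ is obtained from $a_\varnothing+\sum_{j\in\Gamma}a_j\zeta_j$ by replacing each $Y_j$ with $h_j$. Since $\mathrm E|\xi_j-1|\le2$, the expected absolute change is at most $4p^2|\Gamma|\le8\eta^{19}p$.

Next we bound $W=\sum_{j\in J\setminus\Gamma}a_j^2$. For $j\in J\setminus\Gamma$, we have $\Pr[\mathcal E,Y_j=1]\le\tau p+p^2$ and $p\Pr[\mathcal E]\le Kp^2$. Both numbers lie in $[0,2\tau p]$, so
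$$|a_j|\le\frac{2\tau p}{\sqrt{p(1-p)}}.$$
Also $\mathrm E\chi_j^4\le1/(p(1-p))$, and hence $a_j^2\,\mathrm E\chi_j^4\le5\tau^2$. Let $\ell=\sum_{j\in J\setminus\Gamma}a_j\chi_j$. Since $W\le u\le\eta^{37}\le\tau^2$,
$$\mathrm E\ell^4\le3W^2+5\tau^2W\le8\tau^2u.$$
By Hölder's inequality,
$$W=\mathrm E[\mathbf 1_{\mathcal E}\,\ell]\le u^{3/4}(8\tau^2u)^{1/4}\le2\sqrt\tau\,u\le2\eta^6p.$$

The terms of (8) not yet accounted for are the singletons outside $\Gamma$ and the sets with $|T|\ge2$. Their sum has second moment at most
$$\frac p\eta\,W+\frac{p^2}{\eta^2}\,u\le(2\eta^5+\eta^{35})p^2\le\frac{\eta^4p^2}4.$$
The left side of (9) is thus at most $8\eta^{19}p+\eta^2p/2\le\eta^2p$. □

We now show that $C^\sigma$ remembers its signature. Let $S_a=\bigcup_{j\in G_a}A_j$. For $j\in G_a$, let $A_j^\circ$ consist of the items of $A_j$ that lie in no other set indexed by $G_a$. The $k$ sets $A^\circ_j$ of a group are pairwise disjoint.

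**Lemma 11.** *If $\mathrm{dist}(\widetilde C,C^\sigma)\le\epsilon$, then $\widetilde C_{S_a}(A^\circ_{\sigma_a})\ge2/k$ for every $a\in[g]$.*

*Proof.* By (6), $0<u_{S_a}\le2kp\le Kp$. The probability that $R$ meets both $S_a$ and $A_j$ is at least $p-p^2>\tau p$ for $j\in G_a$, and at most $3kp^2\le\tau p$ for $j\notin G_a$. Hence $\Gamma(S_a)=G_a$.

With probability at least $1-(k-1)\eta$, we have $\xi_j=0$ for all $j\in G_a\setminus\{\sigma_a\}$. For such a $\xi$, the law $P_\xi^{G_a}$ is the coupling conditioned on $Y_j=0$ for all these $j$. This event has probability at least $1/2$. So, except with $P_\xi^{G_a}$-probability at most $2kp^2$, we have $h_j=Y_j$ for all $j\in G_a$.

When these equalities hold, $R$ meets $S_a$ if and only if $Y_{\sigma_a}=1$, and in that case $R\cap S_a\subseteq A^\circ_{\sigma_a}$. The fraction in (5) for the query $(S_a,A^\circ_{\sigma_a})$ is therefore at least
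$$\frac{p-2kp^2}{p+2kp^2+\eta p}\ge1-2\eta.$$
It follows that $C^\sigma_{S_a}(A^\circ_{\sigma_a})\ge1-(k+1)\eta\ge1-\frac{1-\epsilon}2$. Hence $\widetilde C_{S_a}(A^\circ_{\sigma_a})\ge\frac{1-\epsilon}2\ge\frac2k$. □

**Theorem 12.** *Suppose that there is an $(M,p)$-decoupled system of size $N$ on $[n]$, with $M\ge2\eta^{-21}m$. Then every $C^\sigma$ is an $(m,\delta)$-local RUM, and $B(n,m,\delta,\epsilon)\ge\lfloor N/k\rfloor$.*

*Proof.* Given $m$ slates, let $J$ be the union of their sets $\Gamma(S)$. By Lemma 9, $|J|\le M$. By Lemma 10, the RUM $D^{\sigma,J}$ is within $4\eta\le\delta$ of $C^\sigma$ on each of these slates.

For any choice model $\widetilde C$ and any $a$, at most $k/2$ indices $j\in G_a$ have $\widetilde C_{S_a}(A_j^\circ)\ge2/k$. By Lemma 11, $\widetilde C$ is within $\epsilon$ of $C^\sigma$ for at most $(k/2)^g$ of the $k^g$ signatures. Approximating all of them thus takes at least $2^g$ models. □

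## 5. The Size of Decoupled Systems

In this section we construct systems large enough to match Corollary 6. The easy way to decouple sets is to make them nearly disjoint, as we do in Section 6, but this limits their cardinality to $O(n/M)$. To obtain the logarithm in $\Phi$ we use sets that are larger by a logarithmic factor, and we replace disjointness with an entropy argument.

Let $0<p\le1/10$ and $\theta=p^6$. Then $3\mathrm H(\theta)\le3p^6(1+6\ln\frac1p)\le p^4$. Let $r\ge1$ and $b\ge\theta^{-4}$ be integers with $rb\le n$, and put
$$M=\tfrac12\theta r\ln b.$$
Arrange $rb$ of the items in $r$ rows of length $b$. Let $R$ contain one uniformly random item from each row, independently. Each $A_j$ contains each of the $rb$ items independently with probability $q$, where $(1-q)^r=1-p$. Note that $rq\le\ln\frac1{1-p}\le1$.

Fix $J$ with $1\le t=|J|\le M$, and let $X$ be the $rb\times t$ incidence matrix of the sets $A_j$, $j\in J$. With $X$ held fixed and $R$ random, let $\Delta(X)$ be the relative entropy of the law of $h=(h_j)_{j\in J}$ with respect to $\mathrm{Ber}(p)^J$. We bound first the mean of $\Delta(X)$, and then its tail.

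**Lemma 13.** $\mathrm E\,\Delta(X)\le2t\,\mathrm H(\theta)$.

*Proof.* When $X$ and $R$ are both random, $h\sim\mathrm{Ber}(p)^J$. Hence $\mathrm E\Delta(X)=\mathrm I(X;h)$.

Let $X_i$ be the list of the $b$ incidence vectors, in $\{0,1\}^J$, of the items in row $i$. Let $Z_i$ be the one selected by $R$. Let $V_i=Z_1\vee\dots\vee Z_i$ coordinatewise, so that $V_0=0$ and $V_r=h$. The pair $(X_i,Z_i)$ is independent of $(X_{<i},V_{i-1})$, and $V_i$ is a function of $(V_{i-1},Z_i)$. By the chain rule and data processing,
$$\mathrm I(X_{\le i};V_i)=\mathrm I(X_i;V_i)+\mathrm I(X_{<i};V_i\mid X_i)\le\mathrm I(X_i;V_i)+\mathrm I(X_{<i};V_{i-1}).$$
Let $i_0=\lfloor\theta r\rfloor$. Each bit of $V_{i_0}$ has mean at most $i_0q\le\theta$, so $\mathrm H(V_{i_0})\le t\,\mathrm H(\theta)$. Therefore
$$\mathrm I(X;h)\le t\,\mathrm H(\theta)+\sum_{i>i_0}\mathrm I(X_i;V_i).\tag{10}$$

Fix $i>i_0$, and let $\Lambda(z,v)=\Pr[V_i=v\mid Z_i=z]/\Pr[V_i=v]$. Given $X_i=(z_1,\dots,z_b)$, the density of $V_i$ relative to its marginal law is $\frac1b\sum_s\Lambda(z_s,v)$. For each $v$, this is an average of $b$ i.i.d. variables of mean $1$. Since relative entropy is at most the $\chi^2$-divergence,
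$$\mathrm I(X_i;V_i)\le\frac{\mathrm E\,\Lambda(z,v)^2-1}b,$$
where $z$ and $v$ are drawn independently from the laws of $Z_i$ and $V_i$.

The function $\Lambda$ is a product over the $t$ coordinates. Each factor has the form $1+\varrho\bar z\bar v$, where $\bar z,\bar v$ are the standardized bits and $\varrho$ is the correlation between corresponding bits of $Z_i$ and $V_i$. So $\mathrm E\Lambda^2=(1+\varrho^2)^t$. A bit of $V_i$ has this same correlation with each of $i$ independent bits, so Bessel's inequality gives $\varrho^2\le1/i$. As $i>\theta r$ and $t\le M$, we have $e^{t/i}\le\sqrt b$, and
$$\mathrm I(X_i;V_i)\le\frac{e^{t/i}-1}b\le\frac{(t/i)\,e^{t/i}}b\le\frac t{\theta r\sqrt b}\le\frac{\theta t}r.$$
The sum in (10) is thus at most $\theta t\le t\,\mathrm H(\theta)$. □

**Lemma 14.** $\Pr[\Delta(X)>2p^4t]\le2e^{-\theta^2bt/8}$.

*Proof.* By Lemma 13 and Markov's inequality, the set $\mathcal G$ of matrices with $\Delta\le4t\,\mathrm H(\theta)$ has probability at least $1/2$. Let $d$ be the Hamming distance from $X$ to $\mathcal G$.

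Expose the $rbt$ entries of $X$ one at a time. The increments of the Doob martingale of $d$ have absolute value at most $1$ and conditional variance at most $q$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $rq\le1$, we get
$$\mathrm Ee^{\lambda(d-\mathrm Ed)}\le e^{\lambda^2bt}\qquad\text{for }|\lambda|\le1.$$
Multiply the bounds for $\lambda$ and $-\lambda$, and use $\mathrm Ee^{-\lambda d}\ge\Pr[d=0]\ge1/2$. This gives $\mathrm Ee^{\lambda d}\le2e^{2\lambda^2bt}$. With $\lambda=\theta/4$, we obtain $\Pr[d>\theta bt]\le2e^{-\theta^2bt/8}$.

Now suppose that $X$ differs from some $X'\in\mathcal G$ in at most $\theta bt$ entries. Let $h,h'$ be their hit vectors for the same $R$. Each item lies in $R$ with probability at most $1/b$, so $\sum_j\Pr[h_j\ne h'_j]\le\theta t$. We have
$$\Delta(X)=-\mathrm H(h)+\ln\frac{1-p}p\cdot\sum_{j\in J}\Pr[h_j=1]+t\ln\frac1{1-p},$$
and likewise for $X'$. By subadditivity and concavity of entropy, the first terms differ by at most $\mathrm H(h\oplus h')\le t\,\mathrm H(\theta)$. The second terms differ by at most $\theta t\ln\frac1p\le t\,\mathrm H(\theta)$. Hence $\Delta(X)\le6t\,\mathrm H(\theta)\le2p^4t$. □

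This tail bound supports a union bound over all $J$. The sequential coupling of Marton (1986) then converts relative entropy into the guarantee of Definition 7.

**Theorem 15.** *With $p,\theta,r,b,M$ as above, there is an $(M,p)$-decoupled system on $[n]$ of size $N=\lfloor e^{\theta^2b/16}\rfloor$.*

*Proof.* We have $\sum_{t\ge1}N^t\cdot2e^{-\theta^2bt/8}<1$. By Lemma 14, we can fix $A_1,\dots,A_N$ so that every $J$ with $|J|\le M$ satisfies
$$\mathrm{KL}\big(\mathrm{law}\,(h_j)_{j\in J}\ \|\ \mathrm{Ber}(p)^J\big)\le2p^4|J|.\tag{11}$$

Fix a non-empty such $J$, and nonnegative weights on $J$ that sum to $1$. Rename the indices $1,\dots,t$ so that the weights satisfy $w_1\ge\dots\ge w_t$. Generate the pairs $(h_j,Y_j)$ in this order. At step $j$, optimally couple the conditional law of $h_j$ given $h_{<j}$ with $\mathrm{Ber}(p)$. Finally, draw $R$ given $h$. Then $R$ has its original law, $Y\sim\mathrm{Ber}(p)^J$, and
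$$e_j:=\Pr[Y_j\ne h_j]=\mathrm E\,\big|\Pr[h_j=1\mid h_{<j}]-p\big|.$$

Pinsker's and Jensen's inequalities, the chain rule, and (11) for the set $[s]$ give $\sum_{j\le s}2e_j^2\le2p^4s$ for every $s\le t$. By Cauchy–Schwarz, $\sum_{j\le s}e_j\le p^2s$. Since the weights are nonincreasing, summation by parts yields $\sum_jw_je_j\le p^2$.

So every weight vector has a coupling of weighted error at most $p^2$. The couplings form a compact convex set. By the minimax theorem, one of them has $\Pr[Y_j\ne h_j]\le p^2$ for all $j\in J$. □

We can now complete the proof of (1).

**Corollary 16.** *Let $0<\delta<\epsilon<1$ and $1\le m\le n$. Let $\eta$ be as in Section 4, and let $\theta=\eta^{240}$. If $\Phi\ge8\theta^{-6}$, then*
$$B(n,m,\delta,\epsilon)\ge\big\lfloor\eta\exp(\theta^4\Phi/128)\big\rfloor.$$
*Moreover, for fixed $\delta,\epsilon$, large $n$, and all $1\le m\le n$, we have $\ln B(n,m,\delta,\epsilon)=\Omega(\Phi+\ln n)$.*

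*Proof.* Suppose that $\Phi\ge8\theta^{-6}$. Take $p=\eta^{40}$, $b=\lfloor\theta^2\Phi/4\rfloor$, and $r=\lfloor n/b\rfloor\ge n/(2b)$. Then $b\ge\theta^2\Phi/8\ge\theta^{-4}$, and $b^2\ge e\Phi\ge en/m$. Consequently
$$M=\frac{\theta r\ln b}2\ge\frac{\theta n\ln(en/m)}{8b}\ge\frac m{2\theta}\ge2\eta^{-21}m.$$
The first claim follows from Theorems 12 and 15, since $k\le1/\eta$.

For the second claim, it remains to show that $B\ge\lfloor n/k\rfloor$ for every $m$. Take $\lfloor n/k\rfloor$ disjoint slates of size $k$. Every choice of one winner per slate is realized by a permutation. A model within $\epsilon$ of that permutation gives each winner probability at least $1-\epsilon\ge2/k$, so the count in Theorem 12 applies. □

The constants in the first claim are polynomial in $\delta$. In particular, there is a $c>0$ such that, for fixed $\epsilon$, even $(\lfloor\sqrt n\rfloor,n^{-c})$-local RUMs need $\exp(n^{\Omega(1)})$ bits.

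## 6. Local RUMs vs RUMs

In this section we find how large $m$ must be for a local RUM to be close to a RUM. The threshold is linear in $n$, and so lies above the threshold $n\log\log n/\log n$ for polynomial size.

**Theorem 17.** *Fix $0<\delta<\epsilon<1$. There are constants $c_1,c_2>0$ such that, for large $n$:*

*(i) if $m\ge c_1n$, then every $(m,\delta)$-local RUM is within distance $\epsilon$ of a RUM;*

*(ii) if $m\le c_2n$, then some $(m,\delta)$-local RUM is at distance more than $\epsilon$ from every RUM.*

*Proof.* (i) Let $\alpha=(\epsilon-\delta)/2$ and $r=n$. Every distribution on slates is $(n,\alpha)$-shallow in $[n]$, and (2) holds once $m/n$ exceeds a large enough constant. By Lemma 3, every distribution on slates admits a RUM with average error at most $\epsilon$. The minimax theorem gives one RUM with error at most $\epsilon$ on every slate.

(ii) Take $\eta,k,p$ from Section 4. Choose an integer $\beta\ge1$ with $2\beta/k^2>\ln(e\beta k)$, and set
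$$N=\beta kn,\qquad d=2+\frac2{p^2},\qquad M=\frac n{3e\beta k\,2^dd^2}.$$

We first build an $(M,p)$-decoupled system of size $N$ from a random expander. Let each $A_j$ be the set of values of $d$ independent uniform draws from $[n]$. If $t$ of the sets cover fewer than $(d-2)t$ items, then at least $2t$ of their $dt$ draws repeat an earlier one. For $t\le M$, the probability that this happens for some $t$ sets is at most
$$\Big(\frac{eN}t\Big)^t\,2^{dt}\Big(\frac{dt}n\Big)^{2t}\le3^{-t}.$$
So we can fix the sets in such a way that it happens for no $t\le M$.

By Hall's theorem, each $J$ with $|J|\le M$ then admits disjoint sets $A'_j\subseteq A_j$, $j\in J$, of size $d-2$. Let $R$ contain each item independently with probability $q$, where $(1-q)^{d-2}=1-p$. The bits $Y_j=\mathbf 1[R\cap A'_j\ne\varnothing]$ have law $\mathrm{Ber}(p)^J$, and $\Pr[Y_j\ne h_j]\le2q\le2/(d-2)=p^2$. By Theorem 12, all the models $C^\sigma$ are $(m,\delta)$-local RUMs for $m\le\eta^{21}M/2=:c_2n$.

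It remains to choose $\sigma$. There are $g=\beta n$ groups. A permutation $\pi$ labels each of the $N$ queries $(S_a,A_j^\circ)$, $j\in G_a$, by $\mathbf 1[\pi(S_a)\in A_j^\circ]$. By (F2), and (4) with $U=[n]$ and $r=n$, there are at most $(e\beta k)^n$ such labelings. Each has at most one $1$ per group.

By Hoeffding's inequality, a uniformly random signature selects at least $2g/k$ ones of a fixed labeling with probability at most $e^{-2g/k^2}$. Since $(e\beta k)^ne^{-2g/k^2}<1$, some $\sigma$ selects fewer than $2g/k$ ones in every labeling. For this $\sigma$, every RUM $D$ has
$$\sum_{a=1}^gD_{S_a}(A^\circ_{\sigma_a})<\frac{2g}k.$$
Lemma 11 now gives $\mathrm{dist}(D,C^\sigma)>\epsilon$. □

For $m=\lfloor c_2n\rfloor$ we have $\Phi=O(1)$. So the models in (ii), which no mixture of permutations approximates, are approximated by $O(n)$ gated permutations of *constant* length, using $O(n^2\log n)$ bits.

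## 7. The Case of Small Errors

So far we have assumed that the error exceeds the tolerance. Below the tolerance, locality does not help.

**Observation 18.** *Fix $0<\epsilon<\delta\le1$. For every $m$, we have $B(n,m,\delta,\epsilon)\ge(1-o(1))2^n$.*

*Proof.* Mark an arbitrary item in each slate $S$. Let $C_S$ return the marked item with probability $\delta$, and a uniform item of $S$ otherwise. Then $C$ is within distance $\delta$ of the uniform RUM, so it is an $(m,\delta)$-local RUM.

A model within $\epsilon$ of $C$ gives each marked item probability at least $\delta-\epsilon$. In a slate of size at least $2/(\delta-\epsilon)$, a fixed model can do this for at most half of the items. There are $(1-o(1))2^n$ such slates, and the count in Theorem 12 applies. □

## 8. Related Work

The closest work is that of Chierichetti et al. (2021), whose distance and sampling argument we use. Chierichetti et al. (2026), building on Liberty et al. (2016), extended the quadratic lower bound for RUMs to errors in individual winning probabilities. Chierichetti et al. (2024) showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to determine a RUM approximately. These papers assume a global RUM. We know of no earlier bounds on representation size in terms of the number of slates on which a model is rational.

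RUMs are characterized by the inequalities of Block & Marschak (1960), as shown by Falmagne (1978), and by the axiom of McFadden & Richter (1990). Nascimento (2022) gave an approximate form of this axiom, and the duality step in Lemma 3 is of the same kind. Kitamura & Stoye (2018) developed statistical tests of random utility on finitely many budgets. Explaining choices by several rankings, with the slate determining which one applies, goes back to Kalai et al. (2002).

Our question parallels the study of local versus global embeddability of metrics (Charikar et al., 2010; Arora et al., 2012). Theorem 17(i) is an approximate Helly theorem in the spirit of Adiprasito et al. (2020), and needs only standard uniform convergence.

Several of our tools come from elsewhere. Lemma 4 adapts the deletion arguments of Babai et al. (1986) and Diakonikolas et al. (2025). Planting independent values on an expanding family of sets was used by Buhrman et al. (2002) for membership data structures, and by Balcan & Harvey (2018) for submodular functions. Lemma 10 follows the pattern of Fourier-analytic dictatorship tests and level-one inequalities (see O'Donnell, 2014). Lemma 13 is a soft-covering estimate in the tradition of Wyner (1975), and Theorem 15 uses the coupling of Marton (1986).

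## 9. Conclusions

We determined, up to a constant factor in its logarithm, the number of bits needed to approximate a choice model that looks rational on any $m$ slates. It is polynomial exactly when $m=\Omega(n\log\log n/\log n)$, whereas closeness to a RUM requires $m=\Omega(n)$.

Two questions remain open. Our lower bound needs a positive tolerance, and we do not know whether Corollary 6 is tight for $\delta=0$. Also, Theorem 5 is existential. It would be useful to find its gated permutations from observed choices, at a cost comparable to their size.
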